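# The Price of Markov Behavior Policies in Safe Policy Evaluation: One Square Root per Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen behavior policy makes Monte Carlo policy evaluation more accurate. Chen, Liu and Zhang (2025) require this policy to be safe: its expected cost may exceed that of the target policy by a factor of at most $1+\epsilon$. They construct a safe Markov policy that is never worse than on-policy evaluation. We determine how much more a Markov policy can achieve. Suppose that an episode can always be stopped at no cost, and that safe history-dependent policies can divide the second moment of the estimator by $\Gamma$. Over horizon $T$, safe Markov policies can then divide it by $\frac14\Gamma^{2^{1-T}}$, and on some instances by no more than $4(1+\epsilon)\Gamma^{2^{1-T}}$. Remembering the last $k\ge1$ steps restores the exponent $1$ and leaves a worst-case loss of $2^{\Theta(T/k)}$. Without a free stop, the guarantee of Chen et al. cannot be improved in polynomial time unless P = NP. At $\epsilon=0$ and $T=5$, it is NP-hard to find a safe Markov policy that reduces the variance at all, even when one reduces it by a nearly exponential factor.

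## 1 Introduction

In reinforcement learning, *policy evaluation* estimates the return of a target policy $\pi$. Running $\pi$ itself can be wasteful, because the actions that matter most may be rare. A better estimate often comes from running a different *behavior policy* $\mu$ and reweighting the rewards (Hanna et al., 2017; Liu and Zhang, 2024). Informative actions can also be dangerous, so Chen et al. (2025) pose the problem

$$
\min_\mu\ \mathbb V_\mu\big(G^{\mathrm{PDIS}}\big)\qquad\text{s.t.}\quad J^c(\mu)\le(1+\epsilon)J^c(\pi). \tag{1}
$$

Here $G^{\mathrm{PDIS}}$ is the per-decision importance sampling estimator, $J^c$ is the expected total cost, and $\mu$ ranges over Markov policies. Their method, SCOPE, solves a sequence of one-step problems backward in time. They prove that its output is feasible for (1) and has variance no larger than that of $\pi$. This leaves open how much of the safely available improvement SCOPE, or any other Markov method, can obtain.

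The restriction to Markov policies looks harmless. They minimize the variance when there is no constraint, and they reproduce the expected cost of any history-dependent policy. We show that they can fail badly at doing both together.

Call the factor by which a policy lowers the second moment of the estimator its *gain*. Our contributions are as follows.

1. **A sharp exponent.** Suppose that episodes can be stopped at no cost and that the best safe gain is $\Gamma$. In the worst case, the best safe Markov gain has order $\Gamma^{2^{1-T}}$ (Theorems 1 and 2). The constants do not depend on the horizon or on the numbers of states and actions.
2. **A jump at one step of memory.** In the same setting, policies that see the last $k\ge1$ steps lose a worst-case factor $2^{\Theta(T/k)}$, however large $\Gamma$ is (Theorem 3).
3. **A barrier in general.** Without a free stop, $\pi$ can be exactly optimal for (1) while a policy with memory has arbitrarily large gain. Even when an excellent Markov policy exists, improving on $\pi$ at $\epsilon=0$ is NP-hard (Theorem 4 and Corollary 1).

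## 2 Related Work

**Safe data collection.** Zhu and Kveton (2022) and Wan et al. (2022) design safe logging policies for bandits. Mukherjee et al. (2024) prove regret lower bounds for learning a safe sampling strategy in bandits and tree MDPs. In a tree the state determines the history, so the question of memory does not arise. *Our lower bounds hold even when the model is known.* The closest work is Chen et al. (2025), whose estimator, policy class and constraint we use. We know of no earlier hardness result or bound on the value of memory for (1).

**Variance reduction.** Hanna et al. (2017), Liu and Zhang (2024) and Chen et al. (2026) optimize Markov behavior policies without a cost constraint. Zhou et al. (2025) use history to *estimate* the importance weights of given data, whereas we use it to collect the data. Our upper bounds borrow three devices. One is mixing with the target distribution (Hesterberg, 1995). Another is randomly ending low-weight trajectories, known in particle transport as Russian roulette with a weight window (Booth, 2006). The third is conditioning importance weights on part of the trajectory (Liu et al., 2020).

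**Memory and hardness in MDPs.** Markov policies suffice when the objective and the constraints are expected sums (Derman and Strauch, 1966; Altman, 1999). Mannor and Tsitsiklis (2011) show that for mean–variance control, history helps and optimization is NP-hard. Our reduction follows theirs in sending each clause to a state for one of its literals. *Their variance is that of the executed policy's return. Ours is that of a reweighted estimator, and we show that it is hard even to improve on the given feasible point $\pi$.*

## 3 Background

A constrained Markov decision process (CMDP) has finitely many states and actions, a transition kernel, an initial distribution, a horizon $T$, a reward function $r$ and a cost function $c\ge0$. We assume $r\ge0$ throughout. The available actions may depend on the state. Our statements are invariant under rescaling $r$ or $c$, so in every example both can be placed in $[0,1]$.

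The target policy $\pi$ is Markov, with action values $q_t$ and expected return $J>0$. The history at time $t\in\{0,\dots,T-1\}$ is $H_t=(S_0,A_0,\dots,S_t)$, and $R_{t+1}=r(S_t,A_t)$. A behavior policy draws $A_t\sim\mu_t(\cdot\mid H_t)$. The estimator (Precup et al., 2000) is

$$
G^{\mathrm{PDIS}}=\sum_{t=0}^{T-1}\rho_{0:t}R_{t+1},\qquad \rho_{0:t}=\prod_{i=0}^t\frac{\pi_i(A_i\mid S_i)}{\mu_i(A_i\mid H_i)}.
$$

Let $\Lambda_\infty$ be the set of behavior policies for which $\mu_t(a\mid H_t)=0$ implies $\pi_t(a\mid S_t)q_t(S_t,a)=0$. Let $\Lambda_k\subseteq\Lambda_\infty$ consist of those that depend only on $t$ and $(S_{t-k},A_{t-k},\dots,S_t)$. The Markov class $\Lambda_0$ is the search space of Chen et al. (2025).

A policy is *$\epsilon$-safe* if it satisfies the constraint in (1). A Markov policy is *step-wise $\epsilon$-safe* if the same inequality holds for the cost-to-go from every time and state. SCOPE enforces this stronger condition.

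Write $M(\mu)$ and $V(\mu)$ for the second moment and the variance of $G^{\mathrm{PDIS}}$ under $\mu$. On trajectories of $\pi$, define the likelihood ratio

$$
L_t=\prod_{i=0}^t\frac{\mu_i(A_i\mid H_i)}{\pi_i(A_i\mid S_i)},\qquad L_{-1}=1.
$$

Let $g_t=r\,(2q_t-r)\ge0$. Inside expectations, $g_t$ and $c$ are evaluated at $(S_t,A_t)$. The following identity is an unrolled form of Lemma 5 of Chen et al. (2025), extended to history-dependent policies.

**Lemma 1.** *Every $\mu\in\Lambda_\infty$ gives an unbiased estimator. With the convention $0/0=0$,*

$$
M(\mu)=\sum_t\mathbb E_\pi[g_t/L_t],\qquad J^c(\mu)\ge\sum_t\mathbb E_\pi[c\,L_t].
$$

See Appendix A.1 for the proof. In particular $V(\mu)=M(\mu)-J^2$, so $M$ and $V$ have the same minimizers. For fixed $\epsilon\ge0$, the *best safe gain with memory $k$* is

$$
\Gamma_k=\sup\big\{M(\pi)/M(\mu):\ \mu\in\Lambda_k\text{ is }\epsilon\text{-safe}\big\}.
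$$

Define $\Gamma_k^V$ in the same way with $V$ in place of $M$. Call an instance *noisy* if $V(\mu)\ge J^2$ for every $\epsilon$-safe $\mu\in\Lambda_\infty$. This means that no safe policy achieves a relative standard deviation below one from a single episode.

**Lemma 2.** *On a noisy instance, $\Gamma_k\le\Gamma_k^V\le2\Gamma_k$ for every $k$. Any instance becomes noisy, with every $\Gamma_k$ unchanged, if with probability $1/2$ it is started in an absorbing state with no reward or cost.*

See Appendix A.2 for the proof. Thus, up to a factor $2$, all our examples apply to the variance, and all our guarantees apply to the variance on noisy instances.

Finally, a CMDP has a *safe stop* if every state offers an action `stop` with zero reward and zero cost that leads to an absorbing state $\bot$. No reward or cost is collected in $\bot$. Throughout,

$$
\theta=2^{1-T}.
$$

## 4 A Lower Bound for Markov Behavior Policies

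By Lemma 1, the second moment is driven by trajectories on which $L_t$ is small, and the cost by those on which it is large. When both kinds reach the same state, a Markov policy must treat them alike. The next example repeats this conflict at every step.

**Theorem 1.** *For every $T\ge2$ and $\gamma\ge1$, there are a CMDP with a safe stop, $T+1$ states and three actions, and a target policy $\pi$, such that:*

1. *some $\nu\in\Lambda_1$ has $J^c(\nu)=J^c(\pi)$ and $M(\nu)=M(\pi)/\gamma$;*
2. *every Markov policy $\mu\in\Lambda_0$ satisfies*
$$
M(\mu)\,J^c(\mu)\ \ge\ \frac{M(\pi)\,J^c(\pi)}{4\gamma^{\theta}}.
$$

*Hence, for every $\epsilon\ge0$, we have $\Gamma_\infty\ge\gamma$ and $\Gamma_0\le4(1+\epsilon)\gamma^\theta\le4(1+\epsilon)\Gamma_\infty^\theta$.*

*Proof.* Put $\eta=(1-\theta)/(\gamma-\theta)\in(0,1]$ and $\lambda_t=2^{-t-1}$, so that $\sum_{t\le T-2}\lambda_t+\theta=1$. The states are $s_0,\dots,s_{T-1},\bot$, and the process starts in $s_0$. For $t\le T-2$, the actions at $s_t$ are as follows.

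| Action | Probability under $\pi$ | Next state | $c$ | $g_t$ |
|---|---|---|---|---|
| `probe` | $\eta/2$ | $s_{t+1}$ | $0$ | $2\lambda_t/\eta^{t+1}$ |
| `pay` | $1/2$ | $s_{t+1}$ with probability $\eta$, otherwise $\bot$ | $2\lambda_t/\eta^t$ | $0$ |
| `stop` | $(1-\eta)/2$ | $\bot$ | $0$ | $0$ |

At $s_{T-1}$ the actions are `pay` and `stop`. There $\pi$ always pays, with $c=\theta/\eta^{T-1}$ and $g_{T-1}=\theta/\eta^{T-2}$.

These values of $g_t$ come from nonnegative rewards. Indeed, $g_t=r^2+2rv'$, where $v'\ge0$ is the expected value of the next state, so we can solve for $r\ge0$ backward in time.

The target policy reaches $s_t$ with probability $\eta^t$. Given that it does, its earlier actions are independent and uniform on $\{\texttt{probe},\texttt{pay}\}$. The only action that $\pi$ may omit is `stop`, so the cost inequality in Lemma 1 is an equality. Therefore

$$
\begin{aligned}
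M(\mu)&=\sum_{t\le T-2}\lambda_t\,\mathbb E_\pi[1/L_t\mid s_t,\texttt{probe}]+\theta\eta\,\mathbb E_\pi[1/L_{T-1}\mid s_{T-1}],\\
J^c(\mu)&=\sum_{t\le T-2}\lambda_t\,\mathbb E_\pi[L_t\mid s_t,\texttt{pay}]+\theta\,\mathbb E_\pi[L_{T-1}\mid s_{T-1}].
\end{aligned}\tag{2}
$$

In particular, $J^c(\pi)=1$ and $M(\pi)=1-\theta+\theta\eta=\gamma\eta\le1$.

*Part 1.* At time $0$ and after `pay`, let $\nu$ probe and pay with probability $1/2$ each. After `probe`, let it probe and pay with probability $\eta/2$ each. At the last step it instead pays with probability $1$ after `pay` and with probability $\eta$ after `probe`. All remaining probability goes to `stop`.

By induction, $L_t=1/\eta$ after every probe and $L_t=1$ after every payment. So (2) gives $M(\nu)=\eta$ and $J^c(\nu)=1$.

*Part 2.* Let $a_t$ and $b_t$ be the ratios $\mu/\pi$ for `probe` and `pay` at $s_t$. They are positive because $\mu\in\Lambda_0$. Put

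$$
x_t=\prod_{i<t}\frac{a_i+b_i}{2},\qquad f_t=\prod_{i<t}\frac{a_i^{-1}+b_i^{-1}}{2},\qquad y_t=\sqrt{x_tf_t}.
$$

Then (2) becomes

$$
M(\mu)=\sum_{t\le T-2}\lambda_t\frac{f_t}{a_t}+\theta\eta\frac{f_{T-1}}{b_{T-1}},\qquad
J^c(\mu)=\sum_{t\le T-2}\lambda_tx_tb_t+\theta x_{T-1}b_{T-1}.
$$

Also $y_0=1$, and

$$
y_{t+1}=y_t\,\frac{a_t+b_t}{2\sqrt{a_tb_t}}\ \ge\ \frac{y_t}{2}\sqrt{a_t/b_t}. \tag{3}
$$

It follows that

$$
\begin{aligned}
\sqrt{M(\mu)J^c(\mu)}
&\ge\sum_{t\le T-2}\lambda_ty_t\sqrt{b_t/a_t}+\theta\sqrt\eta\,y_{T-1}&&\text{(Cauchy–Schwarz)}\\
&\ge\sum_{t\le T-2}\lambda_t\frac{y_t^2}{2y_{t+1}}+\theta\sqrt\eta\,y_{T-1}&&\text{(by (3))}\\
&\ge\big(\sqrt\eta\,y_{T-1}\big)^\theta\prod_{t\le T-2}\Big(\frac{y_t^2}{2y_{t+1}}\Big)^{\lambda_t}&&\text{(weighted AM–GM)}\\
&=2^{\theta-1}\eta^{\theta/2}.
\end{aligned}
$$

The powers of $y_t$ cancel because $2\lambda_t=\lambda_{t-1}$ and $\lambda_{T-2}=\theta$. Squaring gives $M(\mu)J^c(\mu)\ge\eta^\theta/4$. Finally, $\eta^\theta=(M(\pi)/\gamma)^\theta\ge M(\pi)/\gamma^\theta$, since $M(\pi)\le1$. ∎

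For example, take $T=6$, $\epsilon=0$ and $\gamma=2^{32}$. On this seven-state CMDP, a safe policy that remembers its previous action has a gain above four billion. No safe Markov policy has a gain above $8$.

## 5 A Matching Markov Behavior Policy

With a safe stop, no instance is worse than the one above by more than a constant factor for fixed $\epsilon$. To show this, we convert an arbitrary policy $\nu$ into a Markov policy. The conversion prescribes the mean importance weight $f_t(s,a)$ at each state–action pair. This mean is a power of the mean clipped weight of $\nu$, and the power doubles at every step.

> **Algorithm 1: Conversion to a Markov policy**
>
> **Input:** the target $\pi$, a policy $\nu$ with likelihood ratios $L_t$, and a number $B\ge1$.
>
> Set $X_t=\min\{1+L_t,B\}/B$. For $t=0,\dots,T-1$:
>
> 1. Set $u_t(s,a)=\mathbb E_\pi[1/X_t\mid S_t=s,A_t=a]$.
> 2. Set $f_t(s,a)=2B^{-\theta}\,u_t(s,a)^{2^t\theta}$.
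> 3. Set $\bar f_t(s)=\mathbb E_\pi[f_{t-1}(S_{t-1},A_{t-1})\mid S_t=s]$, with $\bar f_0=1$.
> 4. Let $\mu_t(\cdot\mid s)$ give each action $a$ probability $\pi_t(a\mid s)\bar f_t(s)/f_t(s,a)$, and add the remaining probability to `stop`.
>
> At pairs $(t,s)$ that $\pi$ never visits, set $\mu=\pi$.

**Theorem 2.** *In any CMDP with a safe stop, for any $\nu\in\Lambda_\infty$ and $B\ge1$, Algorithm 1 defines a policy $\mu\in\Lambda_0$ with*

$$
J^c(\mu)\le\frac{J^c(\pi)+J^c(\nu)}2,\qquad M(\mu)\le2B^{-\theta}\big(M(\pi)+B\,M(\nu)\big).
$$

*Consequently $\Gamma_0\ge\frac14\Gamma_\infty^{\theta}$ for every $\epsilon\ge0$.*

See Appendix A.4 for the proof. Given $\nu$ and $B$, the conversion never uses the cost function. It therefore preserves any number of safety constraints at once. Theorems 1 and 2 together show that $2^{1-T}$ is the exact exponent at every horizon and every tolerance. At $\epsilon=0$ the two bounds differ by a factor of $16$.

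## 6 Behavior Policies with Short Memory

One step of memory was enough to escape the example in Theorem 1. The next theorem shows that this holds on every instance with a safe stop, up to a factor that depends only on the horizon.

**Theorem 3.** *Let $k\ge1$ and $\epsilon\ge0$. Taking the supremum over all instances with horizon $T$ and a safe stop,*

$$
\frac{2^{\lfloor(T-1)/(k+1)\rfloor}}{2\sqrt{1+\epsilon}}\ \le\ \sup\frac{\Gamma_\infty}{\Gamma_k}\ \le\ 2^{\lfloor(T-1)/k\rfloor}.
$$

See Appendix A.5 for the proof. For $k=0$, Theorem 1 shows that the same supremum is infinite already at $T=2$. For fixed $\epsilon$, as $k$ and $T/k$ grow, the worst-case loss is $2^{(1+o(1))T/k}$. So the base $2$ is sharp as well.

## 7 Hardness without a Safe Stop

Chen et al. (2025) do not assume a safe stop. In their setting, probability removed from a costly action must go to another action, which may be costly later. The conclusion of Theorem 2 then fails for every positive exponent.

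**Theorem 4.** *From a 3-CNF formula $\varphi$ and a rational $\delta\in(0,1)$, one can construct in polynomial time a CMDP and a target policy with the following properties. The horizon is $5$, each state has at most three actions, and $J^c(\pi)>0$.*

1. *For every $\varphi$, some $0$-safe $\nu\in\Lambda_1$ has $M(\nu)\le\delta M(\pi)$.*
2. *If $\varphi$ is satisfiable, some step-wise $0$-safe $\mu\in\Lambda_0$ has $M(\mu)\le\delta M(\pi)$.*
3. *If $\varphi$ is unsatisfiable, every $\mu\in\Lambda_0$ has $M(\mu)J^c(\mu)\ge M(\pi)J^c(\pi)$.*

See Appendix A.6 for the proof. Subtracting $J^2$ shows that the policies in parts 1 and 2 have variance at most $\delta V(\pi)$.

Any fixed unsatisfiable formula gives an unconditional separation: $\Gamma_1\ge1/\delta$, while $\Gamma_0\le1+\epsilon$. At $\epsilon=0$, on-policy evaluation is then exactly optimal for (1). For $\epsilon>0$, part 1 gives $J^2\le\delta M(\pi)$, so every $\epsilon$-safe Markov policy has

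$$
V(\mu)\ge\Big(\frac1{1+\epsilon}-\delta\Big)V(\pi).
$$

A reduction by the factor $1+\epsilon$ is what the extra budget would buy if it were spent on more on-policy episodes.

**Corollary 1.** *Fix a rational $\epsilon\ge0$ and $\alpha\in(0,1)$. Consider instances with $T=5$ and description length $N$ in which some step-wise $0$-safe Markov policy has gain at least $2^{N^{1-\alpha}}$. Unless P = NP, no polynomial-time algorithm finds, on every such instance, an $\epsilon$-safe $\mu\in\Lambda_0$ with gain greater than $1+\epsilon$. In particular, for $\epsilon=0$, none always finds a safe Markov policy with $V(\mu)<V(\pi)$.*

See Appendix A.7 for the proof. Theorem 3 of Chen et al. (2025) guarantees $V(\mu)\le V(\pi)$. At $\epsilon=0$, the tolerance used in their experiments, no efficient Markov method can guarantee a strict inequality, even under this strong promise. Appendix A.6 also shows that SCOPE has gain at most $1+\epsilon$ on the satisfiable instances. It can therefore be arbitrarily far from optimal even among step-wise safe policies.

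## 8 Conclusion

A safety constraint makes memory valuable in behavior policy design. With a safe stop, Markov policies retain in the worst case exactly the $2^{1-T}$ power of the available gain, while $k\ge1$ steps of memory retain all of it up to a factor $2^{\Theta(T/k)}$. Without a safe stop, Markov policies may retain nothing, and finding an improvement when one exists is NP-hard.

These are worst-case results for the PDIS estimator with nonnegative rewards and a known model. Our guarantees control the second moment, and they control the variance on noisy instances. We have not determined the variance exponent when safe policies can push the variance far below $J^2$, nor the exact dependence of the constants on $\epsilon$.

## A Proofs

Expectations are under $\pi$ unless marked otherwise. We condition only on events of positive probability.

### A.1 Proof of Lemma 1

Suppose that a trajectory of $\pi$ has $R_{j+1}>0$. Rewards are nonnegative, so $q_i(S_i,A_i)>0$ for all $i\le j$, and hence $L_j>0$. Therefore

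$$
\mathbb E_\mu[\rho_{0:j}Y]=\mathbb E[Y]
$$

for every function $Y$ of $(H_j,A_j)$ that vanishes when $R_{j+1}=0$. Taking $Y=R_{j+1}$ proves unbiasedness. Expanding the square and taking $Y=\rho_{0:t}R_{t+1}R_{j+1}$ for $t\le j$ gives

$$
M(\mu)=\sum_t\mathbb E\Big[\frac{R_{t+1}}{L_t}\Big(R_{t+1}+2\sum_{j>t}R_{j+1}\Big)\Big]=\sum_t\mathbb E[g_t/L_t].
$$

The last step conditions on $(H_t,A_t)$.

Finally, $\mathbb E[cL_t]$ is the part of $\mu$'s expected cost at time $t$ that is incurred on prefixes possible under $\pi$. The remaining part is nonnegative. ∎

### A.2 Proof of Lemma 2

In both suprema we may restrict to policies with $M(\mu)\le M(\pi)$. For these, subtracting $J^2$ from the numerator and the denominator gives $V(\pi)/V(\mu)\ge M(\pi)/M(\mu)$. On a noisy instance $V(\mu)\ge M(\mu)/2$, which gives the other inequality.

Starting in the absorbing state with probability $1/2$ halves $M$, $J^c$ and $J$ for every policy. So the gains and the safe sets are unchanged. Every new second moment is at least $J^2/2=2(J/2)^2$, so the new instance is noisy. ∎

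### A.3 Two Auxiliary Lemmas

**Lemma 3.** *Assume a safe stop. Let $\ell_t(H_t,a)>0$ satisfy $\sum_a\pi_t(a\mid S_t)\ell_t(H_t,a)\le1$. Let $\mu$ give each action $a$ probability $\pi_t(a\mid S_t)\ell_t(H_t,a)$, and add the remaining probability to `stop`. Put $W_t=\prod_{i\le t}\ell_i(H_i,A_i)$. Then $\mu\in\Lambda_\infty$, and*

$$
M(\mu)=\sum_t\mathbb E[g_t/W_t],\qquad J^c(\mu)=\sum_t\mathbb E[c\,W_t].
$$

*Proof.* The policy $\mu$ covers $\pi$ because $\ell_t>0$. A prefix $(H_t,A_t)$ that does not contain `stop` is exactly $W_t$ times as likely under $\mu$ as under $\pi$. On every other prefix, $g_t=c=0$. This gives the formula for the cost, and Lemma 1 gives the formula for $M$. ∎

When we apply Lemma 3, we set $\ell_t=1$ wherever its defining formula would condition on a null event.

**Lemma 4.** *Let $L_t$ be the likelihood ratios of any behavior policy. Let $X_t=\psi(L_t)$, where $\psi$ is positive, nondecreasing and concave on $[0,\infty)$. Let $I$ be a function of $H_t$ that determines $S_t$, and put*

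$$
\bar u=\mathbb E[1/X_{t-1}\mid I],\qquad u(a)=\mathbb E[1/X_t\mid I,A_t=a].
$$

*Then $\sum_a\pi_t(a\mid S_t)\,\bar u/u(a)\le1$, where the sum is over the support of $\pi_t(\cdot\mid S_t)$.*

*Proof.* Write $X_t(a)$ for the value of $X_t$ at $(H_t,a)$. We have $\mathbb E[L_t\mid H_t]\le L_{t-1}$, so Jensen's inequality gives

$$
\sum_a\pi_t(a\mid S_t)X_t(a)\le X_{t-1}.
$$

Since $\pi$ is Markov, $A_t$ is independent of $H_t$ given $I$. Thus $u(a)=\mathbb E[1/X_t(a)\mid I]$. By Cauchy–Schwarz,

$$
\bar u^2/u(a)\le\mathbb E\big[X_t(a)/X_{t-1}^2\mid I\big].
$$

Averaging over $a\sim\pi_t(\cdot\mid S_t)$ makes the right side at most $\bar u$. Dividing by $\bar u$ proves the claim. ∎

### A.4 Proof of Theorem 2

Write $\theta_t=2^t\theta\le1$, $\kappa=2B^{-\theta}$ and $\ell_t(s,a)=\bar f_t(s)/f_t(s,a)$. Let $\bar u_t(s)=\mathbb E[1/X_{t-1}\mid S_t=s]$. Since $X_t\in[1/B,1]$, both $u_t$ and $\bar u_t$ lie in $[1,B]$. Hence

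$$
\kappa\le f_t\le\kappa B^{\theta_t}. \tag{4}
$$

**The policy is well defined.** We first show that $\bar f_t\le\kappa\bar u_t^{\theta_t}$. For $t=0$ we have $\bar u_0\ge B/2$, so $\kappa\bar u_0^\theta\ge2^{1-\theta}\ge1$.

For $t\ge1$, the Markov property gives $\bar u_t(s)=\mathbb E[u_{t-1}(S_{t-1},A_{t-1})\mid S_t=s]$. Jensen's inequality and $\bar u_t\ge1$ then give

$$
\bar f_t\le\kappa\bar u_t^{\theta_{t-1}}\le\kappa\bar u_t^{\theta_t}.
$$

Consequently, by Jensen's inequality and Lemma 4 with $I=S_t$,

$$
\sum_a\pi_t(a\mid s)\ell_t(s,a)\le\sum_a\pi_t(a\mid s)\Big(\frac{\bar u_t(s)}{u_t(s,a)}\Big)^{\theta_t}\le1.
$$

So Lemma 3 applies, and the resulting policy is Markov.

**Second moment.** Induction on $t$ and the Markov property give

$$
\mathbb E[1/W_t\mid S_t=s,A_t=a]=\frac{\bar f_t(s)}{\ell_t(s,a)}=f_t(s,a)\le\kappa u_t(s,a).
$$

Since $1/X_t\le1+B/L_t$, we obtain

$$
M(\mu)\le\kappa\sum_t\mathbb E[g_t/X_t]\le\kappa\big(M(\pi)+B\,M(\nu)\big).
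$$

**Cost.** Let $x_t(s,a)=\mathbb E[W_t\mid S_t=s,A_t=a]$ and $\bar x_t(s)=\mathbb E[W_{t-1}\mid S_t=s]$, with $W_{-1}=1$. Then $x_t=\ell_t\bar x_t$. We claim that

$$
x_t(s,a)f_t(s,a)=\bar x_t(s)\bar f_t(s)\le B^{\theta_t-\theta}. \tag{5}
$$

The equality follows from the definition of $\ell_t$. At $t=0$ both sides of the inequality equal $1$.

Suppose that (5) holds at time $t$. Then (4) gives $x_t\le B^{\theta_t-\theta}/\kappa$. By the Markov property, $\bar x_{t+1}(s)$ is an average of values of $x_t$. By definition, $\bar f_{t+1}(s)$ is an average of values of $f_t$. Hence

$$
\bar x_{t+1}\bar f_{t+1}\le\frac{B^{\theta_t-\theta}}{\kappa}\cdot\kappa B^{\theta_t}=B^{\theta_{t+1}-\theta}.
$$

This proves (5), and it is the step that requires the exponent to double. Now

$$
\begin{aligned}
x_t(s,a)&\le\tfrac12\big(B/u_t(s,a)\big)^{\theta_t}&&\text{(by (5) and the definition of }f_t)\\
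&\le\tfrac12\,B/u_t(s,a)&&(u_t\le B\text{ and }\theta_t\le1)\\
&\le\tfrac12\,\mathbb E[BX_t\mid S_t=s,A_t=a]&&\text{(Jensen)}\\
&\le\tfrac12\,\mathbb E[1+L_t\mid S_t=s,A_t=a].
\end{aligned}
$$

Multiply by $c$, take expectations and sum over $t$. Lemmas 1 and 3 give $J^c(\mu)\le(J^c(\pi)+J^c(\nu))/2$.

**Gain.** Let $\nu$ be $\epsilon$-safe with $M(\nu)\le M(\pi)$, and take $B=M(\pi)/M(\nu)$. Then $\mu$ is $\epsilon$-safe and $M(\mu)\le4B^{-\theta}M(\pi)$. Taking the supremum over $\nu$ gives $\Gamma_0\ge\frac14\Gamma_\infty^\theta$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $\nu\in\Lambda_\infty$ be $\epsilon$-safe, with likelihood ratios $L_t$. Fix $\eta\in(0,1)$ and put $X_t=\eta+(1-\eta)L_t$.

Divide time into blocks of length $k$. Let $I_t=(S_{jk},A_{jk},\dots,S_t)$, where $j=\lfloor t/k\rfloor$, be the history within the current block. Define $U_{-1}=1$ and

$$
U_t=\mathbb E[1/X_t\mid I_t,A_t],\qquad \bar U_t=\mathbb E[1/X_{t-1}\mid I_t],\qquad \ell_t=\frac{\min\{U_{t-1},\bar U_t\}}{U_t}.
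$$

By Lemma 4, these ratios satisfy the hypothesis of Lemma 3. The block containing $t-1$ starts no earlier than $t-k$, so the resulting policy $\mu$ lies in $\Lambda_k$.

We first bound the cost. Since $\ell_t\le U_{t-1}/U_t$, telescoping and Jensen's inequality give

$$
W_t\le1/U_t\le\mathbb E[X_t\mid I_t,A_t].
$$

Hence $J^c(\mu)\le\eta J^c(\pi)+(1-\eta)J^c(\nu)$, and $\mu$ is $\epsilon$-safe.

For the second moment, we claim that

$$
\mathbb E[1/W_t\mid I_t,A_t]\le2^{\lfloor t/k\rfloor}U_t. \tag{6}
$$

At $t=0$ we have $1/W_0=U_0$. For $t\ge1$, the Markov property and the induction hypothesis give

$$
\mathbb E[1/W_t\mid I_{t-1},A_{t-1},S_t,A_t]\le2^{\lfloor(t-1)/k\rfloor}\,U_t\max\{1,U_{t-1}/\bar U_t\}.
$$

There are two cases.

- If $k$ does not divide $t$, then $I_t=(I_{t-1},A_{t-1},S_t)$. The Markov property gives $\bar U_t=U_{t-1}$, so the maximum equals $1$.
- If $k$ divides $t$, then $I_t=S_t$ and $\mathbb E[U_{t-1}\mid S_t,A_t]=\bar U_t$. The maximum is at most $1+U_{t-1}/\bar U_t$, whose conditional mean given $(S_t,A_t)$ is $2$.

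This proves (6). Therefore

$$
M(\mu)\le2^{\lfloor(T-1)/k\rfloor}\sum_t\mathbb E[g_t/X_t]\le\frac{2^{\lfloor(T-1)/k\rfloor}}{1-\eta}\,M(\nu).
$$

Let $\eta\to0$ and take the supremum over $\nu$.

**Lower bound.** Put $n=\lfloor(T-1)/(k+1)\rfloor$. The claim is trivial if $n=0$, so assume $n\ge1$ and fix $\eta\in(0,1)$. Every state other than $\bot$ has the actions `continue` and `stop`. Rewards and costs not mentioned below are zero.

With probability $1/2$, the episode enters a chain of $n$ stages, each lasting $k+1$ steps.

- A stage begins in an *easy* state with probability $(1-\eta)/(1-\eta+\eta^3)$, and otherwise in a *hard* state. We call this the type of the stage.
- The target continues with probability $\eta^2$ in the easy state and with probability $1$ in the hard state.
- Both states lead to the same corridor of $k$ states, in which $\pi$ always continues.

After the last stage comes a final state, at time $n(k+1)$. There $\pi$ continues, receives reward $1$ and cost $1$, and moves to $\bot$. Let $d$ be the probability that $\pi$ collects this reward.

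With the other probability $1/2$, the episode starts in a side state. There $\pi$ continues to $\bot$ at cost $2d(\eta^{-n}-1)$. Thus $J^c(\pi)=d\eta^{-n}$.

Let $\hat{\mathbb E}$ denote expectation under $\pi$ conditioned on collecting the reward. Under this law the types are independent, and each stage is hard with probability $\eta$. Writing $\rho$ for the importance weight of the reward, Lemma 1 gives

$$
M(\mu)=d\,\hat{\mathbb E}[\rho],\qquad J^c(\mu)\ge d\,\hat{\mathbb E}[1/\rho].
$$

*A policy with full memory.* Let $\nu$ stop in the side state and always continue within the stages. It reaches the final state with weight $Y=\eta^{2e}$, where $e$ is the number of easy stages. There it continues with probability $\min\{1,Y/\eta^n\}$, so that $\rho=\max\{Y,\eta^n\}$. Then $J^c(\nu)=d\,\hat{\mathbb E}[1/\rho]\le J^c(\pi)$, and

$$
M(\nu)\le d\big(\hat{\mathbb E}[Y]+\eta^n\big)\le d\eta^n\big((1+\eta)^n+1\big). \tag{7}
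$$

*Policies with memory $k$.* Let $\mu\in\Lambda_k$ be $\epsilon$-safe. On a rewarded trajectory every action is `continue`. Because of the corridors, what $\mu$ sees during a stage depends only on the type of that stage. What it sees in the final state depends on no type. Hence

$$
\rho=\phi_0\prod_{j=1}^n\phi_j,
$$

where $\phi_0$ is a constant and $\phi_j>0$ depends only on the type of stage $j$. The target continues surely in the final state and throughout a hard stage. So $\phi_0\ge1$ and $\phi_j(\mathrm{hard})\ge1$.

With $z=\phi_j(\mathrm{easy})$, the AM–GM inequality gives

$$
\hat{\mathbb E}[\phi_j]^2\;\hat{\mathbb E}[1/\phi_j]\ \ge\ \big((1-\eta)z+\eta\big)^2\,\frac{1-\eta}{z}\ \ge\ 4\eta(1-\eta)^2.
$$

By independence, $\hat{\mathbb E}[\rho]^2\,\hat{\mathbb E}[1/\rho]\ge(4\eta(1-\eta)^2)^n$. Safety forces $\hat{\mathbb E}[1/\rho]\le(1+\epsilon)\eta^{-n}$. Therefore

$$
M(\mu)\ge\frac{d\,\big(2\eta(1-\eta)\big)^n}{\sqrt{1+\epsilon}}.
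$$

Dividing by (7) and letting $\eta\to0$ gives $\sup\Gamma_\infty/\Gamma_k\ge2^{n-1}/\sqrt{1+\epsilon}$. ∎

### A.6 Proof of Theorem 4

Let $\varphi$ have $n$ variables and $m$ clauses. Put

$$
\eta=\frac\delta3,\qquad \beta=\frac{4nm}{\eta^2},\qquad K=\frac{\beta^2}2,\qquad \sigma=\frac{\eta}{2K},\qquad h=\frac{\eta^2\sigma}{n},\qquad \tau=\frac mK.
$$

**Construction.** The initial states are a *start* state of weight $1$, a *toll* state of weight $\eta^2$, and one *guard* state of weight $h/\beta^2$ for each variable. The initial distribution is proportional to these weights. Normalizing multiplies $M$ and $J^c$ by a common constant, which we omit.

Rewards and costs not listed below are zero. Waiting states have a single action and are not shared between routes. The state $\bot$ is absorbing.

- **Start (time 0).** The action `go` gives reward $1$ and leads to the fork. The action `quit` leads to $\bot$. The target goes with probability $\eta$.
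- **Fork (time 1).** The action `pay` costs $1$ and leads to $\bot$. The action `detour` leads to a uniformly random clause state. The target pays.
- **Clause (time 2).** There is one action for each literal of the clause. A positive literal of variable $i$ leads to $z_i^+$. A negative one leads through a waiting state to $z_i^-$. The target picks the first literal.
- **Literal $z_i^+$ (time 3).** The action `pass` costs $K$ and leads to $z_i^-$. The action `quit` leads to $\bot$. The target passes.
- **Literal $z_i^-$ (time 4).** The action `pass` costs $K$ and gives reward $\beta$. The action `quit` gives nothing. The target passes.
- **Guard $i$ (time 0).** The process moves through two waiting states to $z_i^+$.
- **Toll (time 0).** A single action gives reward $1$ and cost $1$, and leads to $\bot$.

At any time other than the one listed for a state, the policies we construct agree with $\pi$.

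If a common action set is required, add copies of existing actions to which $\pi$ gives probability zero. For a Markov policy, moving probability from a copy to its original preserves the cost and, by Lemma 1, does not increase $M$. So the copies do not affect the result.

For $\mu\in\Lambda_0$, let $x$, $y$ and $u_i^\pm$ be its probabilities of `go`, of `pay`, and of `pass` at $z_i^\pm$. Then $x>0$ and $u_i^\pm>0$. Let $D$ be its expected cost after `detour`. A trajectory of $\pi$ collects at most one reward, so $g_t=r^2$. Thus

$$
\begin{aligned}
M(\mu)&=\frac{\eta^2}{x}+\eta^2+\sum_i\frac{h}{u_i^+u_i^-},\\
J^c(\mu)&=x\big(y+(1-y)D\big)+\eta^2+\sum_i\frac h2\,u_i^+(1+u_i^-).
\end{aligned}\tag{8}
$$

In particular, $M(\pi)=J^c(\pi)=\eta+\eta^2+nh\in[\eta,2\eta]$.

**Part 1.** Let $\nu$ always go, always take the detour, and pick any literal. At the first literal state after a clause, it passes with probability $\sigma$. At every other visit to a literal state it passes surely. The previous state distinguishes these cases, so $\nu\in\Lambda_1$.

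The cost from the start state is at most $2K\sigma=\eta$, which is the cost of $\pi$ from there. From the other initial states, $\nu$ acts as $\pi$ does. So $\nu$ is $0$-safe, and

$$
M(\nu)=2\eta^2+nh\le3\eta^2\le\delta M(\pi).
$$

**Part 2.** Fix a satisfying assignment. Set $x=1$ and $y=0$, and pick a true literal in each clause. Pass with probability $\sigma$ at the states of true literals, and with probability $1$ at the states of false literals.

At each clause state, also move probability $\sigma$ from the chosen literal to the target's first literal, and at the start state lower $x$ to $1/2$. The first change ensures that every action with $\pi q>0$ has positive probability, so the policy lies in $\Lambda_0$. The second pays for the first, as we now check.

The cost-to-go is at most $2K\sigma=\eta$ from the state of a true literal, and at most $2K$ from any literal state. It is therefore at most $2\eta$ from each clause state and from the fork, and at most $\eta$ from the start. The corresponding costs of $\pi$ are at least $K$, $1$ and $\eta$. From the remaining states, lowering the probability of `pass` can only lower the cost. So the policy is step-wise $0$-safe.

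Each variable has $u_i^+u_i^-=\sigma$. By (8),

$$
M(\mu)=2\eta^2+\eta^2+nh/\sigma=4\eta^2\le\tfrac43\delta M(\pi).
$$

Running the whole construction with $3\delta/4$ in place of $\delta$ gives the bound stated in part 2, and preserves parts 1 and 3.

**Part 3.** Let $\varphi$ be unsatisfiable and let $\mu\in\Lambda_0$.

*Case 1: some variable has both $u_i^+\le\tau$ and $u_i^-\le\tau$.* By (8), $J^c(\mu)\ge\eta^2$ and

$$
M(\mu)\ge\frac h{\tau^2}=\frac{\eta^3K}{2nm^2}=\frac{4n}{\eta}\ge4.
$$

So $M(\mu)J^c(\mu)\ge4\eta^2\ge M(\pi)J^c(\pi)$.

*Case 2: no variable does.* Set variable $i$ to true exactly when $u_i^+\le\tau$. Then every literal whose passing probability is at most $\tau$ is true. Some clause is false under this assignment, so all its literals have passing probability above $\tau$. The cost-to-go from that clause is at least $K\tau=m$. Hence $D\ge1$, and (8) gives

$$
J^c(\mu)\ge x+\eta^2+\sum_ih\,u_i^+u_i^-.
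$$

Applying Cauchy–Schwarz to this sum and the expression for $M(\mu)$ in (8),

$$
M(\mu)J^c(\mu)\ge(\eta+\eta^2+nh)^2=M(\pi)J^c(\pi).\qquad∎
$$

**SCOPE on these instances.** Working backward, SCOPE minimizes the variance from each state subject to the step-wise constraint. At a literal state the unique minimizer is to pass surely, and this choice is feasible. So $D\ge K\ge1$ for every formula $\varphi$. The last two displays then apply, and SCOPE has gain at most $1+\epsilon$ even when $\varphi$ is satisfiable.

### A.7 Proof of Corollary 1

Apply Theorem 4 with $\delta=2^{-j}$. The instance has description length $N\le(n+m)^Cj$ for an absolute constant $C$. Choose $j=(n+m)^{\lceil C/\alpha\rceil}$, which is polynomial in the size of $\varphi$. Then $N\le j^{1+\alpha}$, so $N^{1-\alpha}\le j$. By part 2, the promise holds whenever $\varphi$ is satisfiable.

Suppose that the algorithm in the statement exists, and run it on this instance for its polynomial time bound. Check in exact arithmetic, using (8), whether its output is an $\epsilon$-safe policy in $\Lambda_0$ with gain greater than $1+\epsilon$. If $\varphi$ is satisfiable, the check succeeds. If $\varphi$ is unsatisfiable, part 3 shows that no such policy exists. This decides 3-SAT in polynomial time. ∎
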